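# THE RADIUS OF LOCAL CONVERGENCE OF THE SYMMETRIC SCHUBERT METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The symmetric Schubert (sparse PSB) method with unit steps is considered for functions of $n$ variables with a Lipschitz continuous sparse Hessian. Let $\alpha>0$ be the least eigenvalue of the Hessian at the solution. Local superlinear convergence holds when the initial Hessian error has $\ell_2$ norm below $\alpha/\sqrt{n-1}$. For every connected sparsity graph of diameter at least five, tridiagonal structure included, this constant cannot be increased. The extremal functions are small nonquadratic perturbations of $\frac12\|x\|^2$, and the method is taken without Marwil's safeguard on the step. For a fixed bandwidth and large $n$, the earliest breakdown from a small relative error $\delta$ takes on the order of $\delta^{-4}$ iterations. On certain trees of bounded degree a single update suffices, even for a quadratic and with the safeguard.

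## 1. INTRODUCTION

Let $f:R^n\to R$ have a minimizer $x^*$, and put $g=\nabla f$ and $J=\nabla^2f(x^*)$. Let $\alpha>0$ be the least eigenvalue of $J$. The sparseness structure is a graph $G$ on the variables, and $V$ is the space of symmetric matrices whose off-diagonal nonzeros lie on edges of $G$. Assume that $\nabla^2 f(x)\in V$. The symmetric Schubert method of Marwil [6] and Toint [12] is

$$B_ks_k=-g(x_k),\qquad x_{k+1}=x_k+s_k,\qquad y_k=g(x_{k+1})-g(x_k),$$
$$B_{k+1}=\arg\min\{\|B-B_k\|_F: B\in V,\ Bs_k=y_k\}.\tag{1.1}$$

We say that it *breaks down* if some $B_k$ is singular while $g(x_k)\ne0$.

Marwil's convergence theorem assumes $\|B_0-J\|_2<\delta$, but its proof works in the Frobenius norm. Passing between the two norms costs a factor $\sqrt n$, and sparse methods are meant for large $n$. Is this factor real?

It is not real for either parent of the update. Consider the error $E=B-J$ on a quadratic.

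- The dense update of Powell [8] replaces $E$ by $(I-uu^T)E(I-uu^T)$, where $u=s/\|s\|$. Hence $\|E\|_2$ never increases.
- Schubert's update [9] never lengthens a row of $E$. With at most $m$ nonzeros per row and column, $\|E_k\|_2\le\sqrt m\,\|E_0\|_2$.

We show that the factor appears in full when sparseness and symmetry are imposed together. For connected $G$ of diameter at least five, the best bound on $\|B_0-J\|_2$ in terms of $G$ and $\alpha$ is exactly

$$\alpha/\sqrt{n-1}$$

(Theorems 6.1 and 6.2). The reason is that the iteration can collect errors from all over the graph into one entry, with almost no loss of Frobenius norm. The extremal Hessian is $J=I$. For band structures, a bound of order $\|J\|_2/\sqrt n$ is necessary for every $J$ (Theorem 6.3). These examples use nonquadratic perturbations that are arbitrarily small in $C^3$.

On graphs of polynomial growth the collection is necessarily slow, and for band structures we find the order of the time it takes (Theorem 6.4). On trees it can be immediate (Theorem 6.5).

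Step 5 of Marwil's algorithm sets small components of $s_k$ to zero before updating. Superlinear convergence is known without this safeguard [13], [4], and we omit it. Only Theorem 6.5 also covers the safeguarded algorithm.

The existing local theory rests on bounded deterioration in a Frobenius norm [2], [4]. Explicit estimates for dense updates, such as [5], also measure the initial error in such a norm. Steihaug [11] bounded the spectrum of the linear system defining the update in terms of $m$. Sorensen [10] showed that sparseness and the secant equation can conflict with positive definiteness. I know of no earlier result showing that $\delta$ must decrease with $n$ for this method.

Two ideas are borrowed. Turning a vector through many nearby projections is known in physics as Zeno dragging [1]. The exponential weights of Section 3 follow Davies [3]. Okechukwu [7] has obtained diffusive bounds for products of local projections in a different problem, by a different argument.

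## 2. NOTATION AND TECHNICAL PRELIMINARIES

Components are written $v(i)$ and $B(i,j)$. The set $N_i$ consists of $i$ and its neighbors, and $m=\max|N_i|\ge2$. The space $V$ carries the Frobenius inner product.

**Definition 2.1** For $s,\lambda\in R^n$, put $|s|_i=(\sum_{j\in N_i}s(j)^2)^{1/2}$. Let $[\lambda,s]$ be the projection of $\lambda s^T+s\lambda^T$ onto $V$. Let $\Pi_s$ be the orthogonal projection of $V$ onto $\{X\in V:Xs=0\}$.

Suppose $r(i)=0$ whenever $|s|_i=0$. Then $C(s,r)$ denotes the solution $K\in V$ of $Ks=r$ of least norm. On the rows with $|s|_i\neq0$ define

$$\hat r(i)=r(i)/|s|_i,\qquad (RX)(i)=(Xs)(i)/|s|_i .$$

The following estimate is essentially Steihaug's [11].

**Lemma 2.2** We have $\|R\|\le1$ and $RR^*\succeq I/m$. The matrix $C(s,r)$ exists, and it is the unique solution of $Ks=r$ of the form $K=[\lambda,s]$. Moreover,

$$\|K\|_F\le\sqrt m\,\|\hat r\|,\qquad |\lambda(i)|\,|s|_i\le \tfrac m2\|\hat r\|.\tag{2.1}$$

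*Proof:* The bound on $R$ is the Cauchy–Schwarz inequality. Since $\langle X,[\lambda,s]\rangle=2\lambda^TXs$, we have $R^*\xi=\frac12[\lambda,s]$ with $\lambda(i)=\xi(i)/|s|_i$. For $K=[\lambda,s]$ and an edge $ij$,

$$\lambda(i)^2s(j)^2+\lambda(j)^2s(i)^2\le K(i,j)^2+\tfrac14K(i,i)^2+\tfrac14K(j,j)^2 .$$

Summing over the edges and adding the diagonal terms gives $\sum_i\lambda(i)^2|s|_i^2\le\frac m4\|K\|_F^2$. This says $\|\xi\|^2\le m\|R^*\xi\|^2$. The rest follows from $C(s,r)=R^*(RR^*)^{-1}\hat r$. ∎

The update is $B_{k+1}=B_k+C(s_k,y_k-B_ks_k)$. Put $E_k=B_k-J$ and $J_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$. Since $C(s,Xs)=(I-\Pi_s)X$,

$$E_{k+1}=\Pi_{s_k}E_k+(I-\Pi_{s_k})(J_k-J),\tag{2.2}$$

and the two terms are orthogonal.

## 3. PROPERTIES OF THE UPDATE

**Lemma 3.1** For $E\in V$ and $s\neq0$,

$$\|\Pi_sE\|_F^2\le\|E\|_F^2-\|Es\|^2/\|s\|^2\le(n-1)\|E\|_2^2 .$$

*Proof:* The matrix $E-\Pi_sE$ maps $s$ to $Es$, so its norm is at least $\|Es\|/\|s\|$. This gives the first inequality, which is Marwil's. For the second, compute $\|E\|_F$ in an orthonormal basis containing $s/\|s\|$. ∎

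**Theorem 3.2** Suppose that every ball of radius $r\ge1$ in $G$ has at most $c_0r^D$ vertices, where $D\geq1$. There is $c_1$, depending only on $c_0$ and $D$, such that for arbitrary steps and $k\ge1$, (2.2) implies

$$\|E_k\|_2\le c_1k^{D/4}\Big(\|E_0\|_2+\sum_{l<k}\|J_l-J\|_2\Big).\tag{3.1}$$

*Proof:* Note that $m\le c_0$. Fix a vertex $v$, and let $d(i)$ be the distance from $v$ to $i$. For $0<a\le1$, let $W$ multiply the $(i,j)$ entry of a matrix by $e^{-a\min(d(i),d(j))}$. Let $W'$ multiply the $i$th component of a vector by $e^{-ad(i)}$.

Put $R_a=W'RW^{-1}$ and $R_{-a}=W'^{-1}RW$. Each coefficient of $R_{\pm a}$ is that of $R$ multiplied by $1$ or $e^{\mp a}$. Applying Cauchy–Schwarz in each row gives $\|R_{\pm a}-R\|\le e^a-1$. Now

$$P:=W(I-\Pi_s)W^{-1}=R_{-a}^*(R_aR_{-a}^*)^{-1}R_a .$$

By Lemma 2.2 there are $a_0\le1$ and $c$, depending only on $c_0$, such that $\|P-(I-\Pi_s)\|\le ca$ for $a\le a_0$. Hence $\|P-P^*\|\le2ca$.

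In an orthonormal basis adapted to its range, an idempotent $P$ has the form $\begin{pmatrix}I&Y\\0&0\end{pmatrix}$. Therefore $\|P\|^2\le1+\|Y\|^2=1+\|P-P^*\|^2$. The same holds for $I-P$, so both have norm at most $1+2c^2a^2$.

Take $a=a_0/\sqrt k$. Then (2.2) gives

$$\|WE_k\|_F\le e^{2c^2a_0^2}\Big(\|WE_0\|_F+\sum_{l<k}\|W(J_l-J)\|_F\Big).$$

For $X\in V$, the growth hypothesis yields

$$\|WX\|_F^2\le e^2\|X\|_2^2\sum_ie^{-2ad(i)}\le c'a^{-D}\|X\|_2^2 .$$

Row $v$ has weight one, so its length in $E_k$ is at most $\|WE_k\|_F$. Finally, $\|E_k\|_2$ is at most $\sqrt m$ times the greatest row length. ∎

## 4. CONSTRUCTION OF ITERATIONS

The steps in (1.1) are dictated by $f$, so examples must be built together with their functions. In this section $J\in V$ is a fixed positive definite matrix, $f=\frac12x^TJx+\varphi$, and $\varepsilon<1/2$.

**Definition 4.1** A smooth function $\varphi$ is *$\varepsilon$-small* if

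- $\nabla^2\varphi(x)\in V$ for all $x$, and $\|\varphi\|_{C^3}<\varepsilon$;
- $\varphi$ vanishes near $0$, and also wherever $\min_i|x(i)|\ge\varepsilon$.

An *$\varepsilon$-run* of $L$ steps consists of such a $\varphi$, points $x_0,\dots,x_L$ of norm less than $\varepsilon$, and matrices $B_0,\dots,B_L\in V$. For $k<L$ they must satisfy (1.1) and $g(x_k)\ne0$. The matrices need not be nonsingular.

The run is *closed* if $x_L=0$ and, for every $i$, some coordinate $p\in N_i$ takes $L+1$ distinct values at its points. It is *failing* if $B_L$ is singular, $g(x_L)\neq0$, and no $x_k$ has a zero component.

Write $E\to E'$ (in $L$ steps) if for every $\varepsilon$ there is a closed $\varepsilon$-run of $L$ steps with $\|B_0-J-E\|_2<\varepsilon$ and $B_L=J+E'$. Say that $E$ *fails* (within $L$ steps) if for every $\varepsilon$ there is a failing $\varepsilon$-run of at most $L$ steps with $\|B_0-J-E\|_2<\varepsilon$.

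The method started at the beginning of a failing run follows it up to its first singular matrix, and so breaks down. If $J+E$ is singular, then $E$ fails within zero steps. For fixed $E'$ and $L$, the set of $E$ with $E\to E'$ is closed.

Runs will be built backwards. With $g_k=g(x_k)$, the equations (1.1) are equivalent to

$$g_k=g_{k+1}-B_{k+1}s_k,\qquad B_k=B_{k+1}-C(s_k,g_{k+1}).\tag{4.1}$$

We choose the points, solve (4.1), and then adjust $\varphi$ so that its gradients agree with the $g_k$. Fix a smooth $\chi$ that equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $(-1,1)$. For $p\in N_i$ and $0<\omega\le1$, the function

$$d\;x(i)\,\chi(x(i))\,\chi\big((x(p)-\xi)/\omega\big)\tag{4.2}$$

has its Hessian in $V$ and $C^3$ norm $O(|d|\omega^{-3})$. Its gradient is $de_i$ at small points with $x(p)$ near $\xi$. It vanishes where $|x(p)-\xi|\ge\omega$.

**Lemma 4.2** Let a closed $\varepsilon$-run with perturbation $\varphi$ be given. Consider a sequence of data in which $\tilde x_k$ tends to $x_k$ for $0\le k\le L$, $\tilde B_L\in V$ tends to $B_L$, and $\psi$ is $\varepsilon'$-small with $\varepsilon'$ tending to $0$. Then eventually there is an $\varepsilon$-run through the $\tilde x_k$ that ends with $\tilde B_L$. Its perturbation equals $\psi$ on a fixed neighborhood of $0$, and its first matrix tends to $B_0$.

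*Proof:* Let $\tilde f=f+\psi$, and solve (4.1) along the $\tilde x_k$, starting from $\tilde B_L$ and $\nabla\tilde f(\tilde x_L)$. In a closed run every $|s_k|_i$ is positive, so the solution depends continuously on the data. Hence $\tilde B_k$ tends to $B_k$, and $\tilde g_k-\nabla\tilde f(\tilde x_k)$ tends to $0$.

Remove component $i$ of this discrepancy, for $k<L$, by a function (4.2). Take for $p$ the coordinate supplied by closedness, $\xi=x_k(p)$, and $\omega$ small and fixed. These functions tend to zero in $C^3$ and vanish on a fixed neighborhood of $0$, as does $\varphi$. ∎

**Lemma 4.3**

(a) If $E\to E'$ in $L$ steps and $E'$ fails within $L'$ steps, then $E$ fails within $L+L'$ steps.

(b) Let $J=I$, let $G$ be connected, and suppose $E\to E'$ for a connected induced subgraph. Then $E\oplus\Lambda\to E'\oplus\Lambda$ for $G$, in the same number of steps, for any diagonal $\Lambda$ on the other vertices.

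(c) If $E$ fails, there is one function $f$, arbitrarily close to $\frac12x^TJx$ in $C^3$, with the following properties. Its Hessians lie in $V$, $g(0)=0$, and $\nabla^2f(0)=J$. The method breaks down from a sequence of pairs $(x_0,B_0)$ tending to $(0,J+E)$.

*Proof:* (a): Apply Lemma 4.2, taking $\psi,\tilde x_L,\tilde B_L$ from failing $\varepsilon'$-runs for $E'$. Choose the other $\tilde x_k$ without zero components, and join the two runs.

(b): It suffices to add one vertex $i$ adjacent to the subgraph. By Lemma 4.2 with $\psi=0$, we may assume that every old coordinate takes $L+1$ distinct values. Put $x_k(i)=0$, keep $\varphi$, and border each $B_k$ with the diagonal entry $1+\Lambda(i,i)$. The corrections $[\lambda,s_k]$, extended by $\lambda(i)=0$, still satisfy the secant equations. By Lemma 2.2 this is a run. It is closed because $i$ has an old neighbor.

(c): Choose failing $\varepsilon_\nu$-runs with perturbations $\varphi_\nu$ and with $\sum\varepsilon_\nu$ small. Take each $\varepsilon_\nu$ so small that the earlier perturbations vanish on the ball of radius $2\varepsilon_\nu$, and that all components of all earlier points exceed $2\varepsilon_\nu$ in modulus. Then $\sum\varphi_\nu$ converges in $C^3$ and equals $\varphi_\nu$ near each point of run $\nu$. ∎

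A small term supported away from the origin will, if desired, make every entry permitted by $G$ nonzero somewhere in $\nabla^2 f$.

## 5. CONCENTRATION OF THE ERROR

In this section $J=I$. Through Lemma 5.3, $G$ is the path $0,1,\dots,q$ with $q\ge3$. Put $j=q-2$ and $h=q-1$, and index vectors in $R^2$ by $U=\{h,q\}$.

For symmetric $2\times2$ matrices, write $A\Rightarrow A'$ if $\Lambda\oplus A\to\Lambda\oplus A'$ for every $\Lambda=\mathrm{diag}(0,a_1,\dots,a_j)$.

The steps below decrease very rapidly along the path. As a result, the secant equations of rows $0,\dots,j$ are met by negligible changes, and only a small system on $U$ remains. That system is as follows.

Take nonzero vectors $u_0,\dots,u_{L-1}\in R^2$ and numbers $\sigma_0,\dots,\sigma_{L-1}$, with $\sigma_k\neq0$ for $k\ge1$. Starting from $A_L=A'$, $\gamma_L=0\in R^2$ and $\kappa_L=0\in R$, solve

$$\begin{aligned}
&\gamma_k=\gamma_{k+1}-(I+A_{k+1})u_k-\kappa_{k+1}\sigma_ke_h,\\
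&A_k=A_{k+1}-\nu_ku_k^T-u_k\nu_k^T,\\
&(A_{k+1}-A_k)u_k+(\kappa_{k+1}-\kappa_k)\sigma_ke_h=\gamma_{k+1}.
\end{aligned}\tag{5.1}$$

If $\sigma_k\ne0$, then $\nu_k$ is required to be a multiple of $e_q$, and the last equation determines $\nu_k$ and $\kappa_k$. If $\sigma_0=0$, it determines $\nu_0\in R^2$, and $\kappa_0$ is not needed.

**Lemma 5.1** Suppose that

(i) $(A_{k+1}u_k)(q)=0$ for all $k$, and $A_1u_0=0$ if $\sigma_0=0$;

(ii) the sums $\sum_{l\ge k}u_l(q)$, $0\le k\le L$, are distinct, and so are the sums $\sum_{l\ge k}\sigma_l$, apart from those for $k=0,1$ when $\sigma_0=0$.

Then $A_0\Rightarrow A'$ in $L$ steps.

*Proof:* Let $\tau_0$ decrease to $0$, and let each later term of the list

$$\tau_0,\dots,\tau_{L-1},\ t_1,\dots,t_j,\ \mu$$

be $\exp(-1/z)$, where $z$ is its predecessor. Put $t_0=\tau_{L-1}$ and $\eta=\mu^2/t_j^2$. Write $X\prec z$ if $X=O(z^r)$ for every $r$. Define

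$$s_k=(\tau_k,\ t_1,\dots,t_{j-1},\ \sigma_kt_j,\ \mu u_k),\qquad x_k=-\sum_{l\ge k}s_l .$$

Solve (4.1) from $g_L=0$ and $B_L=I+\Lambda\oplus A'$. The discrepancies $d_k=g_k-x_k$ satisfy

$$d_k=d_{k+1}-E_{k+1}s_k.\tag{5.2}$$

We prove the following by downward induction on $k$:

$$d_k(0),\ \ B_k(0,0)-1\ \prec\tau_k\qquad(\text{both are zero for }k=L),\tag{5.3}$$

$$g_k(i),\ \ B_k(i,i-1),\ \ B_k(i,i)-1-a_i\ \prec t_{i-1}\qquad(1\le i\le j),\tag{5.4}$$

$$g_k|_U/\mu=\gamma_k+O(\eta),\quad E_k|_{U\times U}=A_k+O(\eta),\quad t_jB_k(h,j)/\mu=\kappa_k+O(\eta).\tag{5.5}$$

If $k=0$ and $\sigma_0=0$, the last claim is replaced by $B_0(h,j)=o(1)$.

The claims hold for $k=L$. Assume them for $k+1$. Those on $d_k(0)$ and $g_k$ then follow directly from (4.1) and (5.2).

Write $s=s_k$ and $K=C(s,g_{k+1})=[\lambda,s]$. The scaled residuals $g_{k+1}(i)/|s|_i$ are bounded, so (2.1) gives $\lambda(i)|s|_i=O(1)$ for all $i$. Row $i$ of $Ks=g_{k+1}$ reads

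$$\lambda(i)|s|_i^2=g_{k+1}(i)-s(i)\sum_{p\in N_i}\lambda(p)s(p)=g_{k+1}(i)+O(|s(i)|).\tag{5.6}$$

For $1\le i\le j$ we have $|s(i-1)|\ge t_{i-1}$ and $s(i)\prec t_{i-1}$. So (5.6) gives $\lambda(i)\prec t_{i-1}$, while $\lambda(i-1)=O(1/t_{i-1})$. Thus $K(i,i)$ and $K(i,i-1)$ are $\prec t_{i-1}$, which proves (5.4). Next,

$$K(0,0)\tau_k=g_{k+1}(0)-K(0,1)s(1)\prec\tau_k,$$

which proves (5.3).

On $U$, the block of $K$ is $\nu u_k^T+u_k\nu^T$, where $\nu=\mu\lambda|_U$. Rows $h$ and $q$ of $Ks=g_{k+1}$ give

$$(\nu u_k^T+u_k\nu^T)u_k+\big(t_jK(h,j)/\mu\big)\sigma_ke_h=\gamma_{k+1}+O(\eta).$$

If $\sigma_k\ne0$, then (5.6) gives $\lambda(h)=O(\mu/t_j^2)$, that is, $\nu(h)=O(\eta)$. Comparison with (5.1), first in row $q$ and then in row $h$, proves (5.5). If $\sigma_k=0$, the same comparison gives $\nu=\nu_0+O(\eta)$, and $K(h,j)=\lambda(j)\mu u_0(h)=o(1)$. This completes the induction. In particular, $B_0$ tends to $I+\Lambda\oplus A_0$.

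It remains to find $\varphi$ with $\nabla\varphi(x_k)=d_k$. We use (4.2) with $\xi=x_k(p)$, for each $k<L$, as follows.

- In row $0$, take $p=0$ and $\omega=\tau_k/2$.
- In rows $1\le i\le j$, take $p=i-1$ and $\omega=t_{i-1}/2$.
- In row $h$, where $d_k(h)=O(\mu)$, take $p=j$ and $\omega=ct_j$, with $c$ small and fixed. If $\sigma_0=0$, then $x_0(j)=x_1(j)$, and one function, with $d=d_1(h)$, is used for both points.

By (5.3), (5.4) and (ii), these functions tend to zero in $C^3$ and do not interfere at the other points.

What is left is $d_k(q)$, together with $d_0(h)-d_1(h)$ when $\sigma_0=0$. By (i), (5.2) and (5.5), these are $O(\mu\eta)$. A remainder $d\in R^2$ at $x_k$ is supplied by

$$d^T(x-x_k)|_U\;\prod_{i\in U}\chi\big((x(i)-x_k(i))/(c\mu)\big).$$

By (ii) this vanishes near the other points. Its $C^3$ norm is $O(\mu\eta/\mu^2)=O(\mu/t_j^2)$, which tends to zero.

The sum of all these functions is eventually $\varepsilon$-small, and $g_k(0)\sim-\tau_k\ne0$ for $k<L$. The run is closed: use coordinate $0$ for row $0$, coordinate $i-1$ for rows $1\le i\le j$, and coordinate $q$ for rows $h$ and $q$. ∎

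**Lemma 5.2** Represent the last row of $A$ by the vector $(\sqrt2A(h,q),A(q,q))$.

(a) $A\Rightarrow A'$ in two steps if $A'(h,h)=A(h,h)$ and the last row of $A'$ is either zero or the orthogonal projection of that of $A$ onto a line other than the second axis.

(b) $A\Rightarrow A'=(I-uu^T)A(I-uu^T)$ in four steps if $u$ is a unit vector with nonzero components and $A'\ne0$.

*Proof:* For a unit vector $u$, put $F=e_qu^T+ue_q^T$ and $a=u(q)/(1+u(q)^2)$.

(a): Suppose $u(q)\ne0$ and $(A'u)(q)=0$. Take $\sigma_0=\sigma_1=1$, $u_0=u$ and $u_1=\beta u$, with $\beta\ne0,-1$. Then (5.1) gives $A_1=A'$, $\gamma_1(q)=-\beta u(q)$ and $A_0=A'+\beta aF$. Lemma 5.1 and passage to limits show that $A'+cF\Rightarrow A'$ for all $c$.

The last row of $F$ is represented by $(\sqrt2u(h),2u(q))$. This is orthogonal to the line spanned by $(\sqrt2u(q),-u(h))$, on which the last row of $A'$ lies. That line is any line other than the second axis, which settles the case of a projection. If the last row of $A'$ is zero, every $u$ with $u(q)\neq0$ is allowed, and the rows obtained are dense in $R^2$.

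(b): Here $A'u=0$, $\operatorname{tr}A'\ne0$, and the last row of $A'$ is nonzero. Let $\beta$ be small and $\frac12\le z\le2$. Take

$$\sigma_3=\sigma_2=1,\qquad u_3=-z\beta^2u,\qquad u_2=-z\beta u .$$

Then (5.1) gives $A_3=A'$ and

$$A_2=A'+\beta aF,\qquad\gamma_2=z\beta(1+\beta)u,\qquad\kappa_2=-\frac{z\beta^2u(h)}{1+u(q)^2}\ne0 .$$

Let $u_1=u+O(\beta)$ be a unit vector with $(A_2u_1)(q)=0$. Whatever the value of $\sigma_1\ne0$,

$$A_1=A'+(1-z)\beta aF+O(\beta^2),\qquad \det A_1=2(1-z)\beta a\,u(q)\operatorname{tr}A'+O(\beta^2).$$

The determinant changes sign on $[\frac12,2]$. Choose $z$ so that $A_1$ has a unit null vector $v=u+O(\beta)$.

For fixed $\xi\ne0$ and $\rho\ne0,-1$, put $\sigma_1=\xi/\kappa_2$, $\sigma_0=0$ and $u_0=\rho v$. Condition (i) holds. Condition (ii) holds for small $\beta$, because the two families of sums are

$$0,\ \ -z\beta^2u(q),\ \ -z\beta(1+\beta)u(q),\ \ u(q)+O(\beta),\ \ (1+\rho)u(q)+O(\beta)$$

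and $0,\,1,\,2,\,2+\sigma_1$, where $|\sigma_1|$ tends to infinity.

Since $\gamma_1=-u-\xi e_h+O(\beta)$, the matrix $A_0$ tends to $A'+\nu u^T+u\nu^T$, where

$$(I+uu^T)\nu=(u+\xi e_h)/\rho .$$

These vectors $\nu$ are dense in $R^2$. Hence $A'+\nu u^T+u\nu^T\Rightarrow A'$ for all $\nu$, and $A$ has this form. ∎

**Lemma 5.3** Let $a,b\ge0$ and let $M\ge5$ be an integer. A chain of relations $\Rightarrow$, of at most $6M$ steps in all, leads from $-\mathrm{diag}(a,b)$ to $-\mathrm{diag}(c,0)$, where

$$c\ge(1-4/M)\sqrt{a^2+b^2}.$$

The number $c$ is homogeneous of degree one in $(a,b)$.

*Proof:* Assume $b>0$, since otherwise there is nothing to do. If $a>0$, apply Lemma 5.2(a) with the lines at angles $\vartheta/M,2\vartheta/M,\dots,\vartheta$ to the second axis. The last row becomes $-b'(\sin\vartheta,\cos\vartheta)$, where $b'=b\cos^M(\vartheta/M)$. The determinant is then

$$ab'\cos\vartheta-\tfrac12b'^2\sin^2\vartheta .$$

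It vanishes for some $\vartheta\in(0,\pi/2)$, which may be chosen to depend only on $a/b$. The matrix is now $-\sqrt{a^2+b'^2}\,vv^T$, with $v$ a unit vector and $v(q)\neq0$. If $a=0$, it has this form from the start.

Turn $v$ to the nearer of $\pm e_h$ through $M$ equal angles. For the first $M-1$ turns use Lemma 5.2(b), with $u$ orthogonal to the new direction. For the last turn, replace the last row by zero. Each turn multiplies the nonzero eigenvalue by the squared cosine of the angle. Altogether the Frobenius norm is multiplied by at least $\cos^{3M}(\pi/2M)\ge1-4/M$. ∎

**Theorem 5.4** Let $G$ be connected with diameter at least five. Let $5\le N\le n-1$ and $M>8N$ be integers. Then some diagonal $E$ with

$$\|E\|_2\le\frac1{(1-8N/M)\sqrt N}$$

fails within $12NM$ steps.

*Proof:* Choose a shortest path $v_0,\dots,v_5$ in $G$, and a connected induced subgraph $H$ with $N+1$ vertices that contains it. Let $E$ have the diagonal entry $-\delta$ at each vertex of $H$ other than $v_0$, and zeros elsewhere.

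By Lemmas 5.3 and 4.3(b), we may *merge* the error at the last vertex of an induced path into the error at the preceding vertex. The path must have at least three edges, and its first vertex must carry no error.

Take a breadth-first tree of $H$ rooted at $v_0$. Its paths from the root are induced. Merge every vertex of depth at least three into its parent, deepest first. All the error now lies in the ball of radius two about $v_0$ in $H$.

Repeat this in the subgraph induced by that ball and $v_3,v_4,v_5$, with root $v_5$. There $v_4$ is the only vertex of depth one, and $v_3$ is the only vertex of depth two. So all the error arrives at $v_3$.

At most $2N$ merges have been made. The final error is $-c\,e_{v_3}e_{v_3}^T$, where $c$ is proportional to $\delta$ and

$$c\ge(1-4/M)^{2N}\delta\sqrt N\ge(1-8N/M)\,\delta\sqrt N .$$

Choose $\delta$ so that $c=1$. The final matrix $I-e_{v_3}e_{v_3}^T$ is singular, and Lemma 4.3(a) applies. ∎

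## 6. CONVERGENCE AND BREAKDOWN

The standing hypothesis is that $f$ is $C^2$ on a ball about $x^*$, with Hessians in $V$, $g(x^*)=0$, and

$$\|\nabla^2f(x)-J\|_2\le\ell\|x-x^*\| .$$

As before, $J$ has least eigenvalue $\alpha>0$. Put $r_k=\|x_k-x^*\|$. Convergence includes the possibility of termination at $x^*$.

The first theorem is the usual bounded deterioration argument [2], with attention to the constant.

**Theorem 6.1** If $\delta<\alpha/\sqrt{n-1}$, there is $\varepsilon>0$ with the following property. Whenever $r_0<\varepsilon$, $B_0\in V$ and $\|B_0-J\|_2\le\delta$, all the $B_k$ are positive definite and $x_k$ converges Q-superlinearly to $x^*$.

*Proof:* Fix $\beta$ with $\delta\sqrt{n-1}<\beta<\alpha$, and put $\theta_k=\|E_ks_k\|/\|s_k\|$. If $\|E_l\|_2\le\beta$ and $r_l$ is small, then $\|s_l\|\le cr_l$ and $\|J_l-J\|_F\le cr_l$ for a fixed $c$. Since $g(x_{l+1})=(J_l-J-E_l)s_l$, we may enlarge $c$ so that

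$$r_{l+1}\le c(\theta_l+r_l)r_l.\tag{6.1}$$

Choose $\eta\le1$ small enough for these estimates, with $c^2\eta^2\le\beta^2-(n-1)\delta^2$.

Assume inductively that $\|E_l\|_2\le\beta$ for $l\le k$ and that $\sum_{l\le k}r_l^2\le\eta^2$. By (2.2) and Lemma 3.1, whose second inequality is used at the first step,

$$\|E_{k+1}\|_F^2+\sum_{l=1}^k\theta_l^2\le(n-1)\delta^2+c^2\sum_{l\le k}r_l^2\le\beta^2 .$$

Thus $\|E_{k+1}\|_2\le\beta$ and $\sum_{l\le k}(\theta_l+r_l)^2\le(\delta+\beta+1)^2$. By (6.1) and the arithmetic–geometric mean inequality,

$$r_{k+1}\le\big(c(\delta+\beta+1)/\sqrt{k+1}\big)^{k+1}r_0 .$$

These bounds are square summable, so the induction continues if $\varepsilon$ is small. Finally $\theta_k+r_k$ tends to zero, and (6.1) gives the superlinear rate. ∎

**Theorem 6.2** Let $G$ be connected with diameter at least five, and let $\delta>1/\sqrt{n-1}$. There is a function $f$, arbitrarily close to $\frac12\|x\|^2$ in $C^3$, that satisfies the standing hypothesis with $x^*=0$ and $J=I$ and has the following property. Every neighborhood of $0$ contains a point $x_0$ from which the method breaks down, for some $B_0\in V$ with $\|B_0-I\|_2<\delta$.

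*Proof:* Apply Theorem 5.4 with $N=n-1$ and $M$ large, and then Lemma 4.3(c). ∎

Multiplying $f$ by $\alpha$ shows that the constant in Theorem 6.1 is exact for these graphs. For band structures the order $n^{-1/2}$ does not depend on the choice $J=I$.

**Theorem 6.3** Let $N_i=\{p:|p-i|\le w\}$, with $w\geq1$ and $n\ge2w+3$. Let $J\in V$ be any positive definite matrix, and let

$$\delta>\sqrt2\,\|J\|_2/\sqrt{n-2w-2}.$$

Then the conclusion of Theorem 6.2 holds with $J$ in place of $I$ and $\frac12x^TJx$ in place of $\frac12\|x\|^2$.

*Proof:* For $w+2\le h\le n-w-1$, let $V_h$ be the space of matrices $X=e_hu^T+ue_h^T$ with $u$ supported on $\{h-1,h,h+1\}$. Let $E'=\Lambda+X'$, where $\Lambda$ is diagonal with zeros at $1,h,n$. Suppose that $X'\in V_h$ is not a multiple of the projection of $J$ onto $V_h$. We claim that

$$E'+X\to E'\qquad\text{for all }X\in V_h\text{ orthogonal to }X'.\tag{6.2}$$

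Orthogonality means that $(E'u)(h)=0$. By density we may assume that $(Ju)(h)\ne0$ and

$$\beta:=(\|u\|^2+u(h)^2)/(Ju)(h)\ne-1 .$$

Take scales $t_1,\dots,t_n,\mu$, each related to its predecessor as in Lemma 5.1. Put $z(i)=t_i$ for $i<h-w$, $z(i)=t_{n+1-i}$ for $i>h+w$, and $z(i)=0$ otherwise. Solve (4.1) with

$$s_0=z+\mu u,\qquad s_1=t_1z+\beta\mu u,\qquad x_2=g_2=0,\qquad B_2=J+E'.$$

Then $B_1=B_2$ and $g_k=(J+E')x_k$. The vector $g_1+Xs_0$ vanishes in row $h$. In every other row it is $O(t_1|z|_i+\mu)=o(|s_0|_i)$. Since $X=[e_h/\mu,s_0]$, Lemma 2.2 shows that $C(s_0,g_1)$ tends to $-X$. Thus $B_0$ tends to $J+E'+X$.

The discrepancy $g_k-Jx_k=E'x_k$ vanishes in rows $1,h,n$. In a row $1<i<h$ it is $\prec t_p$, where $p=\min(i-1,h-w-1)\in N_i$. The three values $x_k(p)$ are at least $t_p^2$ apart, so (4.2) removes this discrepancy at a cost that tends to zero. The rows $h<i<n$ are treated symmetrically.

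For closedness, use these coordinates, coordinates $1$ and $n$ for their own rows, and a coordinate in the support of $u$ for row $h$. Also $g_0(1)$ and $g_1(1)$ are eventually nonzero. This proves (6.2).

Now start with the error $\delta'\sum_{h=w+2}^{n-w-1}e_he_h^T$, where $\delta'<\delta$ is close to $\delta$. Treat the indices $h$ in increasing order. By (6.2), the component in $V_h$ can be projected onto a succession of nearby lines in the three-dimensional space $V_h$, avoiding the one excluded line. End with the line spanned by $e_he_{h+1}^T+e_{h+1}e_h^T$, which is not excluded because $J(h,h)>0$. The loss of Frobenius norm can be made arbitrarily small.

The final error is $c(e_he_{h+1}^T+e_{h+1}e_h^T)$, with $2c^2$ close to $(n-2w-2)\delta'^2$. Hence $|c|>\|J\|_2$, and the final matrix has a negative eigenvalue. Decreasing $\delta'$, with the same lines, makes it singular. Apply Lemma 4.3(a) and (c). ∎

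The next theorem says how long a breakdown takes.

**Theorem 6.4** Normalize $f$ so that $\alpha=1$, and let $0<\delta\le1/4$.

(a) Let $G$ satisfy the hypothesis of Theorem 3.2. Let $x_0$ lie in the ball of the standing hypothesis, with $\ell r_0\le\delta$, and let $B_0\in V$ satisfy $\|B_0-J\|_2\le\delta$. Then $B_k$ is positive definite and $r_{k+1}\le r_k/2$ for all $k\le(12c_1\delta)^{-4/D}$, regardless of $n$.

(b) Let $G$ be connected with diameter at least five, and let $n>N=\lceil5/\delta^2\rceil$. Then there are $f,x_0,B_0$, with $J=I$, $\ell r_0\le\delta$ and $\|B_0-J\|_2\le\delta$, for which the method breaks down within $192N^2$ steps.

In particular, for a fixed bandwidth, small $\delta$ and large $n$, the earliest possible breakdown occurs after a number of steps of order $\delta^{-4}$.

*Proof:* (a): If $\|E_k\|_2\le1/4$ and $\ell r_k\le\delta$, then

$$r_{k+1}\le\|B_k^{-1}\|_2\big(\|E_k\|_2+\tfrac12\ell r_k\big)r_k\le r_k/2 .$$

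As long as this holds, $\sum_l\|J_l-J\|_2\le2\delta$. Then (3.1) gives $\|E_k\|_2\le3c_1k^{D/4}\delta$, which is at most $1/4$ in the stated range. The claim follows by induction.

(b): Use Theorem 5.4 with $M=16N$, and note that $2/\sqrt N<\delta$.

For a band structure, $D=1$ and $c_0=2w+1$. ∎

Part (a) needs a restriction on the growth of $G$; bounded degree is not enough.

**Theorem 6.5** Let $G$ be a complete $b$-ary tree with $b\ge10$. Let $f=\frac12x^TJx$, with $J\in V$ positive definite. There are $B_0\in V$ with

$$\|B_0-J\|_2\le c_b\|J\|_2\,n^{-1/2+\log_b3}$$

and points $x_0$ arbitrarily near $0$ for which the method breaks down at $k\le1$. Here $c_b$ depends only on $b$. This remains true with Marwil's step 5 if its threshold parameter is at least $(1+2\sqrt b)^{1/2}$.

*Proof:* Let the tree have depth $T$. Define $\nu_{-1}=\nu_0=1$ and

$$\nu_{d+1}=(2+2/\sqrt b)\nu_d-\nu_{d-1}.$$

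This sequence increases, and $\nu_d\le3^d$. At a vertex $i$ of depth $d$, put $s(i)=b^{-d/4}$ and $\lambda(i)=(-1)^d\nu_ds(i)$. For $K=[\lambda,s]$,

$$\frac{(Ks)(i)}{s(i)}=(-1)^db^{-d/2}\Big(\sqrt b\,(\nu_d-\nu_{d-1})+2\nu_d+\sqrt b\,(\nu_d-\nu_{d+1})\Big),$$

where the last term is absent at the leaves. The expression therefore vanishes except at the leaves.

Let $E$ be the diagonal matrix with these entries. Then $Es=Ks\ne0$, so $\Pi_sE=E-K$. Also $\|E\|_2\le(\sqrt b+2)(3/\sqrt b)^T$, while $E-K$ has the diagonal entry $-2$ at the root. Hence $J+c\,\Pi_sE$ is singular for some $0<c\le\|J\|_2/2$.

Take $B_0=J+cE$. The stated bound follows from $n\le2b^T$. If $B_0$ is singular, we are done. Otherwise take $x_0=-tJ^{-1}B_0s$, with $t>0$ small. Then $s_0=ts$, $B_1=J+c\,\Pi_sE$ and $g(x_1)=-ctEs\ne0$. Since $|s|_i^2\le(1+2\sqrt b)s(i)^2$, step 5 changes no component of $s_0$. ∎

## 7. CONCLUSION

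For connected graphs of diameter at least five, the Frobenius norm in Marwil's analysis gives the exact worst-case radius, $\alpha/\sqrt{n-1}$. Neither the dense symmetric update nor Schubert's update with bounded row length has this dependence on $n$. On band structures the effect is slow: the error in $x$ is halved at each of the first $c\delta^{-4}$ steps, whatever the dimension. On trees of bounded degree the first update can already cause a breakdown.

The exact radius for graphs of diameter two, three or four is not determined here. For band structures, it also remains open whether the radius depends on $n$ when $f$ is exactly quadratic, or when step 5 is retained.
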